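# When Do Rich Rankings Have a Maximum Likelihood Estimate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The contextual repeated selection (CRS) model describes rankings of $n$ items with $n^2-n-1$ parameters. Its published guarantees concern an estimator confined to a bounded set, and so do not say when the likelihood itself has a maximizer. We show that the number of rankings needed is of order $n/\log n$. For every CRS model with bounded context effects, a constant multiple of $n/\log n$ rankings makes the unconstrained maximum likelihood estimate exist and be unique with high probability. At that sample size there are far fewer observed choices than parameters, and almost no item has ever been ranked first. The order is optimal: with $(1-\delta)n/\log n$ uniformly random rankings, a maximizer exists only with exponentially small probability. The logarithm comes from the nesting of the choice sets within a ranking.

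## 1 Introduction

The first thing to ask of a maximum likelihood estimate (MLE) is that it exist. For the Plackett-Luce (PL) ranking model, the question is settled by Ford's condition [6, 8]: the directed graph recording which item was ranked above which must be strongly connected. Full rankings meet this condition almost at once. Two rankings violate it only if they share a proper top-$k$ set, which for uniform rankings has probability $O(1/n)$.

Seshadri, Ragain and Ugander [17] introduced the much richer *contextual repeated selection* (CRS) model, which builds a ranking from the top down using the context-dependent utility model of choice [16]. They analyze the maximizer of the likelihood over a compact set, where existence is automatic. They also show that the data determine the parameters once every item has been ranked first, which takes order $n\log n$ rankings. Neither fact rules out a likelihood that increases forever along some ray, in which case unregularized training has nothing to converge to.

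We ask how many rankings are needed for the unconstrained CRS likelihood to have a maximizer. Waiting for every item to come first suggests $n\log n$. Asking for as many choices as parameters suggests $n$. The answer, in the worst case over the models considered in [17], is smaller than both: it is of order $n/\log n$.

The intuition is that the utility of an item moves like a random walk as other items are removed. To explain an item's position perfectly, its walk must stay below the leader until exactly the step at which the item is chosen. This imposes about one constraint at each of the $\log n$ geometric distance scales above that position. A ranking thus supplies about $n\log n$ constraints against $n^2$ parameters.

We first prove non-existence below this order, by counting the chambers of a hyperplane arrangement (Theorem 1). Our main result is the matching existence guarantee for every bounded CRS model (Theorem 2).

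**Other related work.** The equivalence between existence of a logit MLE and the absence of separation is classical [1, 13]; see [15] for a recent general treatment. Thresholds for random data go back to Cover [5]. They are known for logistic regression with Gaussian covariates [4] and have been studied for the Cox model [20]. In those settings the threshold is proportional to the number of parameters.

The closest results concern linear associative memory, where a $d\times d$ matrix stores $N$ random associations up to $N\log N\asymp d^2$ [2, 7]. The features there are independent Gaussians. Ours are indicators of nested sets, generated by the very choices being fitted. Our existence proof shares an outline with Barnfield et al. [2]: find an approximate positive dependency, then repair it by a bounded correction.

Our chamber count is the method of Kabluchko, Vysotsky and Zaporozhets [9]. We also borrow random rounding [10], the split into spread and concentrated vectors [14], and the iterative construction of bounded representations [12]. We know of no earlier existence threshold for the CRS model.

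## 2 Separation from choices

**The CRS model.** Let $\mathcal X=[n]$ with $n\ge3$. A ranking $x_1\succ\dots\succ x_n$ is read as $n-1$ choices, the $k$th being the choice of $x_k$ from $\{x_k,\dots,x_n\}$. For a matrix $w\in\mathbb R^{n\times n}$ with rows $w_x$, let
$$
P_w(x\mid S)=\frac{\exp\langle w_x,\mathbf 1_S\rangle}{\sum_{y\in S}\exp\langle w_y,\mathbf 1_S\rangle}.
$$
The probability of a ranking is the product of its choice probabilities. Matrices with zero diagonal give the full CRS model as written in [17], and diagonal matrices give PL.

Adding $\mathbf 1v^T+cI$ to $w$ changes no probability, so allowing a diagonal adds no new models. We remove this freedom by working in
$$
V=\{w:\ \mathbf 1^Tw=0,\ \operatorname{tr}w=0\},\qquad \dim V=n^2-n-1 .
$$
We say that *the MLE exists* if the likelihood has a unique maximizer on $V$.

**Bounded models.** Let $\mathcal U_B=\{w\in\mathbb R^{n\times n}:\|w_x\|_1\le B\text{ for all }x\}$. This class contains the CRS models of [17, Theorem 3] and all PL models with utilities in $[-B,B]$. The bound applies only to the model that generates the data, never to the estimator.

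**Separation.** An observed choice $(x,S)$ and a competitor $y\in S$ give a *comparison*
$$
g_{x,y,S}=(e_x-e_y)\mathbf 1_S^T\in V .
$$
Let $\mathcal C$ be the convex cone generated by all comparisons. The negative log-likelihood is
$$
\sum_{(x,S)}\log\sum_{y\in S}\exp\big(-\langle g_{x,y,S},w\rangle\big).
$$

A matrix *separates* the data if its inner product with every comparison is nonnegative and at least one is positive. Adding such a matrix always increases the likelihood, so there is then no maximizer.

If instead $\mathcal C=V$, every nonzero $w\in V$ has a negative inner product with some comparison. The negative log-likelihood is then strictly convex on $V$ and tends to infinity in every direction, so the MLE exists.

## 3 Too few rankings

Our first result shows that small samples are separated, and that the context effects on a single item suffice to separate them. All proofs are in the Appendix.

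**Theorem 1.** *Let the data consist of $\ell\ge1$ independent rankings from a common distribution.*

*(a) Suppose the distribution is invariant under all relabelings of some set of $m$ items. For $\delta\in(0,1)$, $m\ge m_0(\delta)$ and $\ell\le(1-\delta)m/\log m$,*
$$
\mathbb P[\text{the CRS likelihood has a maximizer}]\le e^{-\delta^2m/10}.
$$

*(b) If the distribution is PL with utilities in $[-B,B]$, this probability is at most $C_B\,\ell\log^2 n/n$, where $C_B$ depends only on $B$.*

The uniform distribution belongs to every $\mathcal U_B$ and has $m=n$. No guarantee over $\mathcal U_B$ can therefore improve on $n/\log n$. The same order is necessary for any model whose items fall into a bounded number of interchangeable types, such as candidates distinguished only by party. Part (b) needs no symmetry and loses one logarithm.

## 4 Existence guarantees for the CRS model

We now state our main result.

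**Theorem 2.** *For every $B>0$ there are constants $C_B$ and $n_B$ such that the following holds for $n\ge n_B$ and $t\ge1$. If*
$$
\ell\ge C_B\,t\,\frac{n}{\log n}
$$
*rankings are drawn independently from a CRS model with parameter $w^\star\in\mathcal U_B$, then with probability at least $1-n^{-t}$ we have $\mathcal C=V$. In particular, the MLE exists.*

At the threshold, the dataset contains $O(n^2/\log n)$ choices, a vanishing fraction of the number of parameters. Since $\mathcal C=V$ forces the comparisons to span $V$, the theorem also yields the identifiability conclusion of [17] from a factor of order $\log^2n$ fewer rankings.

Additional data can only enlarge $\mathcal C$, so the guarantee survives the addition of arbitrary rankings. For instance, if a mixture gives weight $p$ to one bounded CRS or PL component, then $O(n/(p\log n))$ rankings suffice, whatever the other components are.

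The proof has to overcome two kinds of dependence. Context effects make the positions of different items dependent. We handle this by running repeated selection in continuous time, where a constant fraction of the items leave at independent uniform times. In addition, each comparison involves two rows of $w$, so the rows cannot be treated separately. We solve the row problems first and then remove the coupling by a contraction argument.

## 5 Conclusion

The CRS likelihood has a unique maximizer after order $n/\log n$ rankings, uniformly over bounded models, and this order is optimal. Some finer questions remain open. Our constants do not match, and $n_B$ is very large. We have not shown that every individual model in $\mathcal U_B$ needs order $n/\log n$ rankings. Our results also do not cover the factorized CRS model.

## Broader impact

This work is theoretical. A finite estimate need not be accurate, and our results show that an unregularized fit can converge with very little data per parameter. Convergence alone should not be taken as evidence that fitted context effects are real.

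# Supplemental material

Appendix A proves the two theorems. Appendix B states and proves the lemmas on which they rely.

## A Main proofs

### A.1 Proof of Theorem 1

Fix an item $x$ and a nonempty set $K\subseteq\mathcal X\setminus\{x\}$. In each ranking, split the items of $K$ ranked above $x$ into nonempty *groups*. Let $A_1,\dots,A_p$ list the groups from all the rankings. Suppose that, given the groups, their internal orders are independent and uniform. Writing $v(A)=\sum_{z\in A}v_z$, put
$$
\mathcal L=\{v\in\mathbb R^K:\ v(K)=0,\ v(A_j)=0\text{ for all }j\},\qquad d=\dim\mathcal L\ge|K|-p-1 .
$$

**From a maximizer to a chamber.** Assume that the likelihood has a maximizer. Then each $z\in K$ is ranked above $x$ at least once, since otherwise $-e_ze_x^T$ separates the data. Hence the groups cover $K$.

Suppose a nonzero $v\in\mathcal L$ had nonnegative sum on every initial segment of every group. Under $w=e_xv^T$, all items other than $x$ have utility zero. In an observed set $S\ni x$, the utility of $x$ is $-v(K\setminus S)$. This is nonpositive, because $K\setminus S$ is a disjoint union of initial segments, and it is zero when $x$ is chosen. Since the groups cover $K$, some proper initial segment has positive sum, so the utility is negative in some observed set. Thus $w$ separates the data, a contradiction.

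Stiemke's theorem of the alternative now gives a combination of the indicators of the initial segments, with all coefficients positive, that is orthogonal to $\mathcal L$. Collecting terms by group yields vectors $f_j\in\mathbb R^{A_j}$, each strictly decreasing along the observed order, such that $(f_j)$ belongs to
$$
N=\Big\{(f_j)\in\prod_j\mathbb R^{A_j}:\ \sum_jf_j\perp\mathcal L\Big\}.
$$
The subspace $N$ depends only on the groups, and it has codimension $d$ because they cover $K$. We have shown that $N$ meets the open chamber defined by the observed orders. Given the groups, that chamber is uniform. Lemma 1 therefore gives
$$
\mathbb P[\text{a maximizer exists}]\le\mathbb P\big[\Gamma\ge|K|-p-1\big], \tag{1}
$$
where, given the groups, $\Gamma$ is a sum of independent Bernoulli$(1/k)$ variables, one for each $j\le p$ and $1\le k\le|A_j|$.

**Part (a).** Let $x$ be one of the $m$ interchangeable items, let $K$ consist of the others, and use at most one group per ranking. For large $m$, the conditional mean of $\Gamma$ is at most $\ell(1+\log m)\le(1-3\delta/4)m$. Also $|K|-p-1\ge m-\ell-2\ge(1-\delta/4)m$. Bernstein's inequality bounds (1) by $e^{-\delta^2m/10}$.

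**Part (b).** A PL ranking with utilities $\theta$ orders the items by independent exponential times with rates $e^{\theta_z-B}\in[e^{-2B},1]$. Write the time of $z$ as a sum of $G_z$ independent standard exponentials, where $G_z$ is geometric with success probability $e^{\theta_z-B}$.

Take $K=\mathcal X\setminus\{x\}$ and group the items above $x$ by their value of $G_z$. Given these values, items with the same value have i.i.d. times, so the internal orders are independent and uniform. We have $\mathbb Ep\le\ell\,\mathbb E\max_zG_z\le C_B\ell\log n$ and $\mathbb E\Gamma\le(1+\log n)\mathbb Ep$. Markov's inequality, applied to $\Gamma+p$ in (1), completes the proof. ∎

### A.2 Proof of Theorem 2

Throughout, $c$ and $C$ denote positive constants depending only on $B$. We choose a large constant $D=D(B)$, on which $c$ and $C$ do not depend, and then take $n$ large.

**Continuous time.** Put $\beta=e^{-2B}$ and $\lambda_x(S)=\exp(\langle w^\star_x,\mathbf 1_S\rangle-B)\in[\beta,1]$. For $S'\subseteq S$,
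$$
|\lambda_x(S)-\lambda_x(S')|\le\sum_{y\in S\setminus S'}|w^\star_{xy}|. \tag{2}
$$
To generate a ranking, give each item $x$ an independent unit-intensity Poisson process $\Pi_x$ of points $(t,\omega)\in(0,\infty)\times[0,1]$. We call $t$ the time and $\omega$ the mark. Item $x$ is removed at its first point with $\omega\le\lambda_x(S)$, where $S$ is the set present just before that time. The removal rates are the $\lambda_x(S)$, so the removal order has the CRS distribution.

Let $T_x$ be the removal time of $x$. Write $S_t=\{z:T_z>t\}$ for the set present after time $t$, and $S(x)=\{z:T_z\ge T_x\}$ for the set from which $x$ is chosen.

Call $x$ *active* if the first point of $\Pi_x$ has $t\le1$ and $\omega\le\beta e^{t-1}$. An active item is removed at that point, whatever the other items do. Independently across items, $x$ is active with $T_x\in dt$ with probability $\rho\,dt$ on $(0,1]$, where $\rho=\beta/e$.

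**Notation.** The *scales* are the powers $\Delta$ of $1/8$ in $[n^{-0.45},n^{-0.4}]$. There are $L\asymp\log n$ of them, and $\Delta_0$ is the smallest. At scale $\Delta$ we write $J=n\Delta\in[n^{0.55},n^{0.6}]$.

It suffices to prove that $\mathcal C=V$ with probability at least $1-n^{-0.01}$ when
$$
\ell=\lceil Dn/L\rceil ,
$$
since the theorem then follows by taking $\lceil100t\rceil$ independent batches. For large $n$ we have $\ell\le n$ and $Dn\le\ell L\le2Dn$.

Cut $(0,1]$ into *cells* of length $\eta=\Delta_0^2\ge n^{-0.9}$. A ranking is *good* if each cell contains the times of between $0.9\rho n\eta$ and $1.1\rho n\eta$ active items, and of at most $2n\eta$ Poisson points in all. By Chernoff bounds, a ranking fails to be good with probability at most $e^{-cn^{0.1}}$.

In a good ranking, share the length of each cell equally among its active items, and let $p_x$ be the share of $x$. Then $2<np_x\le C$. At scale $\Delta$, let $W_k$ be the set of active items with $T_x\in((k-1)\Delta,k\Delta]$, and define the average choice set
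$$
s_k=\frac1\Delta\sum_{x\in W_k}p_x\mathbf 1_{S(x)} .
$$
The entry $s_k(z)$ is $0$ if $T_z\le(k-1)\Delta$ and $1$ if $T_z>k\Delta$. In between, it is within $\eta/\Delta\le\Delta$ of the linear interpolation.

A *block* consists of a ranking, a scale, and an index $k$ with $((k-1)\Delta,k\Delta]\subseteq(1/4,3/4]$. We denote it by its item set $W=W_k$, and set
$$
h_W=J^{-1/2}(s_{k-4}-2s_{k-3}+s_{k-2}),
$$
or $h_W=0$ if the ranking is not good. This vector is supported on the items removed during $I_W=((k-5)\Delta,(k-2)\Delta]$. Note that
$$
x\in W,\ t\in I_W\quad\Longrightarrow\quad\Delta<T_x-t<5\Delta, \tag{3}
$$
and that these ranges are disjoint for different scales.

On $\mathbb R^n$ we use the dual pair of norms
$$
\|r\|_*=\max\{n^{-1/2}\|r\|_2,\ n^{-1/4}\|r\|_\infty\},\qquad
\|v\|_\circ=\min_{v=v'+v''}\big(n^{1/2}\|v'\|_2+n^{1/4}\|v''\|_1\big).
$$
We have $\|v\|_1\le\|v\|_\circ$. In a good ranking, $|W|\le J$ and at most $6J$ items have a point in $I_W$. Hence
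$$
\|h_W\|_\infty\le J^{-1/2},\qquad\|h_W\|_2\le\sqrt6,\qquad\|h_W\|_*\le\sqrt{6/n}. \tag{4}
$$

**A positive combination of comparisons.** In a good ranking, for $y\in W_k$ and $j\in\{2,3,4\}$ with $k>j$, put
$$
G_{\Delta,y,j}=\frac1\Delta\sum_{x\in W_{k-j}}p_x(e_x-e_y)\mathbf 1_{S(x)}^T\in\mathcal C .
$$
Let $\phi:\mathbb R\to[0,1]$ be $8$-Lipschitz, equal to $1$ on $[1/4,3/4]$ and to $0$ outside $(1/8,7/8)$. For ranking $i$ define
$$
R^{(i)}=\sum_\Delta\sum_k\phi(k\Delta)\sum_{y\in W_k}\sum_{j=2}^4np_yJ^{-1/2}\,G_{\Delta,y,j},
$$
or $R^{(i)}=0$ if the ranking is not good. Let $R=\sum_iR^{(i)}$.

Call a vector $\xi_W$ *balanced* if it is supported on $W$ and its entries sum to zero. For such a vector, $\sum_y\xi_W(y)G_{\Delta,y,j}=-\xi_Ws_{k-j}^T$. Each $G_{\Delta,y,j}$ with $y$ in a block has coefficient greater than $2J^{-1/2}$ in $R$. Therefore, when all rankings are good,
$$
R+\sum_W\xi_Wh_W^T+\sum_W\zeta_Ws_{k-2}^T\in\mathcal C \tag{5}
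$$
for all balanced $\xi_W,\zeta_W$ with $\|\xi_W\|_\infty\le1$ and $\|\zeta_W\|_\infty\le J^{-1/2}$. Here $k$, $J$ and $s_{k-2}$ are those of the block $W$. We will show that the matrices in (5) fill a neighborhood of $0$ in $V$.

**The probabilistic input.** For a vector $r$ whose $x$th entry is zero, define
$$
\alpha_x(r)=\min\Big\{\max_W|\gamma_W|:\ r=\sum_{W\ni x}\gamma_Wh_W\Big\}.
$$
With probability at least $1-n^{-0.01}$, all rankings are good and the following five properties hold.

- **(P1)** For every $x$, $|R_{xx}|\le1$ and $\|R_x\|_*\le C\sqrt D$.
- **(P2)** For every $x$ and every $r$ with zero $x$th entry, $\alpha_x(r)\le C\|r\|_*/D$.
- **(P3)** If $|\mu_W|\le1$ for all blocks and $Q=\sum_W\mu_W\mathbf 1_Wh_W^T$ has zero column sums, then $\frac1n\sum_x\|Q_x\|_*\le C\sqrt D$.
- **(P4)** For every $A\subseteq\mathcal X$ with $|A|\le n/100$, at most $n^{0.46}$ rankings have a block with $|W\cap A|>|W|/8$.
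- **(P5)** For all $x\ne y$, the number $N_{xy}$ of blocks of scale $\Delta_0$ containing both is at least $c\ell\Delta_0$.

The first four are Lemmas 3–6. The last follows from a Chernoff bound, since $N_{xy}$ is binomial with parameters $\ell$ and $\rho^2\Delta_0/2$. The rest of the proof is deterministic.

**From single rows to balanced corrections.** Let $r$ be a matrix with zero diagonal and zero column sums, and suppose that $\alpha_x(r_x)\le a$ for all $x$. We claim that
$$
r=\sum_W\xi_Wh_W^T\quad\text{for some balanced }\xi_W\text{ with }\|\xi_W\|_\infty\le8a. \tag{6}
$$

Optimal representations of the rows give $r=\sum_W\gamma_Wh_W^T$, where $\gamma_W$ is now a vector supported on $W$ with $|\gamma_W(x)|\le\alpha_x(r_x)$. Let $\mu_W$ be the mean of $\gamma_W$ over $W$. Then
$$
r=\sum_W(\gamma_W-\mu_W\mathbf 1_W)h_W^T+r',\qquad r'=\sum_W\mu_W\mathbf 1_Wh_W^T .
$$
The first sum has balanced coefficients bounded by $2a$. The remainder $r'$ again has zero diagonal and zero column sums, and $\alpha_x(r'_x)\le\max_W|\mu_W|\le a$. By (P2) and (P3),
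$$
\frac1n\sum_x\alpha_x(r'_x)\le\frac{Ca}{\sqrt D}\le\frac a{800}
$$
for large $D$. Hence $A=\{x:\alpha_x(r'_x)>a/8\}$ has at most $n/100$ elements.

Apply the same step to $r'$, obtaining means $\mu'_W$ and a remainder $r''$. If $|W\cap A|\le|W|/8$, then $|\mu'_W|\le a/4$. By (P4), each $x$ lies in at most $Ln^{0.46}$ other blocks. By (4), their total contribution to $r''_x$ has $\|\cdot\|_*$ norm at most $\sqrt6\,aLn^{-0.04}$. Applying (P2) to that contribution gives $\alpha_x(r''_x)\le a/2$ for large $n$.

Two steps thus halve $a$, at the cost of balanced coefficients of total size at most $4a$. Iterating and summing the geometric series proves (6).

**The diagonal.** Let $Y\in V$ have all entries in $[-1,1]$, and put $r=Y-R\in V$. By (P1), $|r_{xx}|\le2$ and $\|r_x\|_*\le C\sqrt D$. For blocks of scale $\Delta_0$ and $x\in W$, set
$$
\zeta_W(x)=\frac1n\sum_{y\in W\setminus\{x\}}\frac{r_{xx}-r_{yy}}{N_{xy}},
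$$
and set $\zeta_W=0$ at the other scales. These vectors are balanced, and (P5) gives $\|\zeta_W\|_\infty\le C/\ell\le J^{-1/2}$. Since $\operatorname{tr}r=0$, we have $\sum_W\zeta_W(x)=r_{xx}$. We also have $\sum_W|\zeta_W(x)|\le4$.

Let $F=\sum_W\zeta_Ws_{k-2}^T$. Its column sums are zero and its entries are bounded by $4$. Its diagonal equals that of $r$, because $s_{k-2}(x)=1$ for $x\in W$. We may therefore apply (6) to $r-F$, with $a=C/\sqrt D$ by (P2). For large $D$ we have $8a\le1$, so $Y=R+(r-F)+F$ has the form (5).

The cone $\mathcal C$ thus contains a neighborhood of $0$ in $V$, and hence equals $V$. ∎

## B Proofs of auxiliary lemmas

**Lemma 1.** *In $\mathbb R^{k_1}\times\dots\times\mathbb R^{k_p}$, consider the $\prod_jk_j!$ open chambers obtained by strictly ordering the coordinates within each factor. A linear subspace of codimension $d$ meets at most a fraction $\mathbb P[\Gamma\ge d]$ of them, where $\Gamma$ is a sum of independent Bernoulli$(1/k)$ variables indexed by $j\le p$ and $1\le k\le k_j$.*

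**Proof.** This is an affine version of the count in [9]. Let $M=\sum_jk_j$. The chambers are the regions of an arrangement with characteristic polynomial
$$
\prod_jq(q-1)\cdots(q-k_j+1)=\sum_k(-1)^{M-k}a_kq^k .
$$
Perturb the subspace slightly to a generic affine subspace of codimension $d$. It still meets every open chamber that it met before. It misses the flats of dimension less than $d$ and meets all other flats transversally.

Whitney's formula [18, Theorem 2.4] expresses a characteristic polynomial as the sum of $(-1)^{|\mathcal B|}q^{\dim\cap\mathcal B}$ over the sets $\mathcal B$ of hyperplanes with nonempty intersection. The induced arrangement therefore has characteristic polynomial $\sum_{k\ge d}(-1)^{M-k}a_kq^{k-d}$. By Zaslavsky's theorem [18, Theorem 2.5], its number of regions is the absolute value of this polynomial at $-1$, which is $\sum_{k\ge d}a_k$. Finally,
$$
\frac{\sum_ka_kq^k}{\prod_jk_j!}=\prod_j\prod_{k=1}^{k_j}\frac{q+k-1}{k}
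$$
is the probability generating function of $\Gamma$. ∎

The remaining lemmas use the notation of A.2. Besides standard scalar inequalities, we need three facts about independent, identically distributed, bounded random vectors or matrices $X_i$.

- **(F1)** *Symmetrization and contraction* [11]. For a bounded set $\mathcal T$ and independent random signs $\epsilon_i$,
$$
\mathbb E\sup_{v\in\mathcal T}\Big|\sum_i\big(|\langle v,X_i\rangle|-\mathbb E|\langle v,X_i\rangle|\big)\Big|\le4\,\mathbb E\sup_{v\in\mathcal T}\Big|\Big\langle v,\sum_i\epsilon_iX_i\Big\rangle\Big| .
$$
- **(F2)** *Matrix Chernoff* [19]. If the $X_i$ are positive semidefinite of dimension $M$, with $\|X_i\|\le U$ and $\|\sum_i\mathbb EX_i\|\le\nu$, then $\mathbb P[\|\sum_iX_i\|\ge sU]\le M(e\nu/(sU))^s$ for $s>0$.
- **(F3)** *Talagrand's inequality* [3]. Suppose the $X_i$ are centered vectors with $\|X_i\|_2\le U$, and $\sum_i\mathbb E\langle v,X_i\rangle^2\le\sigma^2$ for all unit $v$. With probability at least $1-e^{-s}$,
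$$
\Big\|\sum_iX_i\Big\|_2\le2\,\mathbb E\Big\|\sum_iX_i\Big\|_2+C(\sigma\sqrt s+Us).
$$

The next lemma says that context effects are negligible over a single interval $I_W$.

**Lemma 2.** *Fix a block $W$ and write $I_W=(t_0,t_0+3\Delta]$. There are vectors $h^0$ and $b\ge0$, determined by the points up to time $t_0+3\Delta$ and supported on the items with a point in $I_W$, such that $\|h^0\|_\infty\le J^{-1/2}$ and, if the ranking is good, $|h_W-h^0|\le b$ entrywise.*

*Condition on all points up to time $t_0$, and also on either (a) the set $W$, or (b) the process $\Pi_x$ of a fixed item $x$, on the event $x\in W$. Then:*

1. *The entries of $h^0$ are independent and symmetric, and each item has a point in $I_W$ with probability at most $6\Delta$.*
2. *For every $z$, $\mathbb Eb(z)\le C\Delta^2J^{-1/2}$ and $\mathbb Eb(z)^2\le C\Delta^2/J$.*
3. *In case (b), $\mathbb P[|h^0(z)|\ge J^{-1/2}/2]\ge c\Delta$ for every $z\in S_{t_0}\setminus\{x\}$.*

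**Proof.** Let $\psi$ be the piecewise linear function through $(0,0)$, $(1,1)$, $(2,-1)$ and $(3,0)$. In a good ranking, if $T_z\in I_W$, then $\sqrt J\,h_W(z)$ is within $2\Delta$ of $\psi((T_z-t_0)/\Delta)$.

We define $h^0$ by freezing the rates at time $t_0$. If $z\in S_{t_0}$ has exactly one point $(t,\omega)$ in $I_W$, and $\omega\le\lambda_z(S_{t_0})$, put $h^0(z)=J^{-1/2}\psi((t-t_0)/\Delta)$. Otherwise put $h^0(z)=0$.

Let $\chi_y$ indicate that $y$ has a point in $I_W$, and let $\tau_z=\sum_{y\ne z}|w^\star_{zy}|\chi_y$. Call $z\in S_{t_0}$ *disturbed* if it has at least two points in $I_W$, or a point there whose mark is within $\tau_z$ of $\lambda_z(S_{t_0})$. By (2), the frozen and true rates make the same removal decision for every undisturbed item. We may therefore take
$$
b(z)=2J^{-1/2}\big(\mathbf 1[z\text{ disturbed}]+\Delta\chi_z\big).
$$

Whether $z\in W$ depends only on $\Pi_z$, so the processes remain independent under either conditioning. An item known to be in $W$ has no point in $I_W$. An item known not to be in $W$ has been conditioned on an event of probability at least $1-\Delta\ge1/2$ given its past, which at most doubles any probability.

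Both conditionings are unchanged if we reflect the times of one item's points in $I_W$ about the midpoint of that interval. This reflection changes the sign of that item's entry of $h^0$, which proves item 1.

Given the other processes, $z$ is disturbed with probability at most $2(9\Delta^2+6\Delta\tau_z)$. Since $\mathbb E\tau_z\le6B\Delta$, item 2 follows. Item 3 holds because $|\psi|\ge1/2$ on half of $[0,3]$ and $\lambda_z\ge\beta$. ∎

**Lemma 3.** *Property (P1) fails with probability $o(1/n)$.*

**Proof.** We first show that $\mathbb ER^{(i)}=0$. Write
$$
R^{(i)}=\sum_{x\ne y}\kappa_{xy}(e_x-e_y)\mathbf 1_{S(x)}^T .
$$
The coefficient $\kappa_{xy}$ vanishes unless $x$ and $y$ are both active with $T_x<T_y$. In that case it is a function of $T_x$, $T_y$ and the cell counts, and this function does not depend on the labels.

Exchange $\Pi_x$ and $\Pi_y$. This preserves the joint law of the processes and all cell counts. If $\kappa_{xy}\ne0$, neither item has a point before $T_x$, so the evolution before that time is unchanged. Item $y$ is now chosen at that time, from the same set. The $(y,x)$ term after the exchange is thus the negative of the $(x,y)$ term before it, and their expectations cancel.

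Row $x$ of $R^{(i)}$ vanishes unless the ranking is good and $x$ is active. In that case, with $k$ defined at each scale by $x\in W_k$,
$$
R^{(i)}_x=\sum_\Delta np_xJ^{-1/2}\sum_{j=2}^4\Big[\phi((k+j)\Delta)\mathbf 1_{S(x)}-\phi(k\Delta)s_{k-j}\Big].
$$
The vectors $\mathbf 1_{S(x)}$ and $s_{k-j}$ agree at $z$ unless $0<T_x-T_z<5\Delta$. Since $\phi$ is Lipschitz,
$$
|R^{(i)}_{xz}|\le C\sum_\Delta J^{-1/2}\big(\Delta+\mathbf 1[0<T_x-T_z<5\Delta]\big).
$$
In a good ranking, each indicator equals one for at most $CJ$ items $z$. Given $\Pi_x$ with $x$ active, it equals one with probability at most $5\Delta$, because $z$ needs a point in a fixed interval. Summing geometric series gives
$$
|R^{(i)}_{xx}|\le Cn^{-0.7},\qquad|R^{(i)}_{xz}|\le Cn^{-0.275},\qquad\mathbb E|R^{(i)}_{xz}|\le Cn^{-0.7},
$$
$$
\|R^{(i)}_x\|_1\le Cn^{0.3},\qquad\|R^{(i)}_x\|_2^2\le CL .
$$
For the last bound, group the items $z$ by the smallest scale at which their indicator is one. Each group contributes $O(1)$, and the terms without indicators contribute $O(n^{-0.4})$ in total.

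Since $\ell\le n$, Hoeffding's inequality gives $|R_{xx}|\le1$ and $|R_{xz}|\le n^{1/4}$, each with failure probability at most $2e^{-cn^{0.05}}$. For a unit vector $v$, Cauchy-Schwarz gives
$$
\mathbb E\langle v,R^{(i)}_x\rangle^2\le\mathbb E\Big[\|R^{(i)}_x\|_1\sum_zv_z^2|R^{(i)}_{xz}|\Big]\le Cn^{-0.4}.
$$
Moreover $\mathbb E\|R_x\|_2\le C\sqrt{\ell L}$. Now (F3), with $\sigma^2=Cn^{0.6}$, $U=C\sqrt L$ and $s=n^{0.1}$, yields $\|R_x\|_2\le C\sqrt{Dn}$. A union bound over $x$ and $z$ finishes the proof. ∎

**Lemma 4.** *If $D$ is large enough, (P2) fails with probability $o(1/n)$.*

**Proof.** Fix $x$ and let $\Phi(v)=\sum_{W\ni x}|\langle v,h_W\rangle|$. This is the support function of the convex set $\{r:\alpha_x(r)\le1\}$. By duality, it suffices to prove that $\Phi(v)\ge cD$ whenever $v_x=0$ and $\|v\|_\circ=1$. All failure probabilities below are superpolynomially small, which permits a final union bound over $x$.

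Put $\pi_z=\min\{v_z^2,n^{-1.45}\}$ and $[v]=(\sum_z\pi_z)^{1/2}$. The map $v\mapsto[v]$ is $1$-Lipschitz in the Euclidean norm.

**Part 1: Spread vectors.** First fix $v$ with
$$
v_x=0,\qquad\|v\|_1\le2,\qquad[v]\ge\tfrac14n^{-1/2}. \tag{7}
$$
Call a block $W\ni x$ *open* if $\pi(S_{t_0})\ge c_1\pi(\mathcal X)$, where $c_1=\rho/(8e)$ and $t_0$ is the start of $I_W$.

Let $\mathcal E$ be the event that all rankings are good and that, for every $z\ne x$, at least $2c_1\ell$ rankings have $x$ active in $(1/4,3/4]$ and no point of $\Pi_z$ up to time $1$. This event does not depend on $v$, and Chernoff bounds control its complement. On $\mathcal E$, averaging over $z$ with weights $\pi_z$ shows that at least $c_1\ell$ rankings have $x$ active in $(1/4,3/4]$ and $\pi(S_1)\ge c_1\pi(\mathcal X)$. There are then at least $c_1\ell L$ open blocks.

Consider an open block under conditioning (b) of Lemma 2. Let $Z=\{z:|h^0(z)|\ge J^{-1/2}/2\}$. Then
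$$
\mathbb E\pi(Z)\ge c\Delta/n\ge cn^{-1.45},\qquad\operatorname{Var}\pi(Z)\le n^{-1.45}\,\mathbb E\pi(Z).
$$
By the Paley-Zygmund inequality, with probability at least $c$,
$$
\sum_zv_z^2h^0(z)^2\ge\frac{\pi(Z)}{4J}\ge\frac c{n^2}.
$$
A second application, to the independent signs of $h^0$, gives $|\langle v,h^0\rangle|\ge2c_2/n$ with probability at least $2c_3$, for constants $c_2,c_3>0$.

The error satisfies $\mathbb E\sum_z|v_z|b(z)\le C\Delta^2J^{-1/2}\le Cn^{-1.1}$. By Markov's inequality, the event
$$
|\langle v,h^0\rangle|-\sum_z|v_z|b(z)\ge c_2/n,
$$
which we call a success, has conditional probability at least $c_3$.

Reveal the rankings one at a time. Within each, reveal $\Pi_x$ first and then the other points in time order. By (3), the intervals $I_W$ of the blocks containing $x$ are disjoint. Openness is known at the start of an interval, and success is known at its end. Thus the probability of having at least $c_1\ell L$ open blocks but fewer than $c_1c_3\ell L/2$ successes is at most $e^{-c\ell L}$. For a constant $c_4>0$ independent of $D$, this gives
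$$
\mathbb P[\mathcal E\text{ holds and }\Phi(v)<c_4D]\le e^{-cDn}.
$$

Let $\gamma=\min\{1/4,c_4/10\}$. The lattice $(\gamma/n)\mathbb Z^n$ has at most $2^n\binom{n+\lceil2n/\gamma\rceil}{n}\le e^{Cn}$ points with $\|v\|_1\le2$. For large $D$, a union bound gives $\Phi\ge c_4D$ at all lattice points satisfying (7).

Now take any $v$ with $v_x=0$, $\|v\|_\circ=1$ and $[v]\ge\frac12n^{-1/2}$. Round its coordinates independently and without bias to adjacent multiples of $\gamma/n$. The result $\tilde v$ always satisfies (7). Taking expectations over the rounding alone and using (4),
$$
\Phi(v)\ge\mathbb E\Phi(\tilde v)-\mathbb E\Phi(\tilde v-v)\ge c_4D-\ell L\,\frac{\sqrt6\,\gamma}{n}\ge\frac{c_4D}2 .
$$

**Part 2: Concentrated vectors.** Suppose that $v_x=0$, $\|v\|_\circ=1$ and $[v]<\frac12n^{-1/2}$. Let $H=\{z:v_z^2>n^{-1.45}\}$, so that $|H|\le n^{0.45}/4$. Since $1\le n^{1/2}[v]+n^{1/4}\|v_H\|_1$, we have $\|v_H\|_1\ge n^{-1/4}/2$.

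Here we use only the scale $\Delta_0$. Let $X_i=h_W$ if $x$ lies in a block $W$ of this scale in ranking $i$, and let $X_i=0$ otherwise. Such a block exists with probability $\rho/2$. Condition on $\Pi_x$ in that case.

For $z\in H$, consider the event that the following both hold:

- Item $z$ has exactly one point up to the end of $I_W$. Its mark is at most $\beta$, and its time lies in the half of $I_W$ where $|\psi|\ge1/2$.
- No other item of $H$ has a point in $I_W$.

These events are disjoint for different $z$. Each has probability at least $c\Delta_0$, because $3\Delta_0|H|\le6$. By the symmetry of $h^0$,
$$
\mathbb E|\langle v,h^0\rangle|\ge\mathbb E\max_z|v_zh^0(z)|\ge c\Delta_0J^{-1/2}\|v_H\|_1\ge cn^{-0.975}.
$$
Replacing $h^0$ by $h_W$ costs at most $Cn^{-1.1}$ in unconditional expectation, including the contribution of rankings that are not good. Hence
$$
\sum_i\mathbb E|\langle v,X_i\rangle|\ge c\ell n^{-0.975}\ge n^{0.02}.
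$$

By (F1) and (4), the largest deviation of $\sum_i|\langle v,X_i\rangle|$ from its mean, over all $\|v\|_\circ\le1$, has expectation at most
$$
4\,\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|_*\le C\sqrt{\ell/n}+Cn^{-0.525}\sqrt{\ell\log n}\le C .
$$
Changing one ranking changes this deviation by at most $\sqrt{6/n}$. By McDiarmid's inequality, it exceeds $n^{0.01}$ with probability at most $e^{-cn^{0.02}}$. Outside that event, $\Phi(v)\ge n^{0.02}/2\ge D$ for all the vectors of Part 2. ∎

**Lemma 5.** *Property (P3) fails with probability at most $n^{-0.02}$.*

**Proof.** Put $\bar{\mathbf 1}_W=\mathbf 1_W-(|W|/n)\mathbf 1$ and $A_W=\bar{\mathbf 1}_Wh_W^T$. Since $Q$ has zero column sums, $Q=\sum_W\mu_WA_W$. By duality in each row, there are matrices $w'$ and $w''$ with $\|w'\|_F\le1$ and $\max_x\|w''_x\|_1\le1$ such that
$$
\sum_x\|Q_x\|_*=\langle Q,w'+n^{-1/4}w''\rangle\le\sum_W|\langle A_W,w'\rangle|+n^{-1/4}\sum_W|\langle A_W,w''\rangle| . \tag{8}
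$$
We bound both sums uniformly over such matrices.

For a fixed matrix $w$, write $\langle A_W,w\rangle=\langle v,h_W\rangle$ with $v=w^T\bar{\mathbf 1}_W$. The entries of $\mathbf 1_W$ are independent Bernoulli$(\rho\Delta)$ variables, so
$$
\mathbb E\|v\|_2^2\le\Delta\|w\|_F^2,\qquad\mathbb E\|v\|_1\le2\Delta\sum_x\|w_x\|_1 .
$$
Apply Lemma 2 under conditioning (a), which fixes $v$. It bounds the conditional mean of $\langle v,h^0\rangle^2$ by $6\|v\|_2^2/n$. In a good ranking we also have $(\sum_z|v_z|b(z))^2\le6J\sum_zv_z^2b(z)^2$. Consequently,
$$
\mathbb E\langle A_W,w\rangle^2\le C\Big(\frac\Delta n+\Delta^3\Big)\|w\|_F^2\le C\Delta^3\|w\|_F^2, \tag{9}
$$
$$
\mathbb E|\langle A_W,w\rangle|\le C\sqrt{\Delta/n}\,\|w\|_F+C\Delta^3J^{-1/2}\sum_x\|w_x\|_1. \tag{10}
$$

**Part 1: The first sum.** Let $X_i$ be the operator on $\mathbb R^{n\times n}$ with quadratic form $\sum_WJ^{-1}\langle A_W,w\rangle^2$, summed over the blocks of ranking $i$. Within a ranking, the matrices $\mathbf 1_Wh_W^T$ have disjoint supports. Indeed, blocks of one scale occupy different rows, and (3) separates different scales. Each has squared Frobenius norm at most $6J$. Centering columns does not increase the Frobenius norm, so $\|X_i\|\le6$.

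There are at most $1/\Delta$ blocks per ranking at scale $\Delta$. Thus (9) gives
$$
\Big\|\sum_i\mathbb EX_i\Big\|\le C\,\frac\ell n\sum_\Delta\Delta\le Cn^{-0.4}.
$$
By (F2) with $M=n^2$ and $s=10$, we have $\|\sum_iX_i\|\le60$ except with probability $Cn^{-2}$. The values of $J$ over all blocks sum to $\ell Ln/2\le Dn^2$. Cauchy-Schwarz now bounds the first sum in (8) by $\sqrt{60D}\,n$.

**Part 2: The second sum.** Let $\mathcal T=\{w:\max_x\|w_x\|_1\le1\}$. Fix a scale and an index $k$, and let $A_1,\dots,A_\ell$ be the corresponding matrices $A_W$, which are i.i.d. For $w\in\mathcal T$, inequality (10) gives $\mathbb E|\langle A_i,w\rangle|\le C\sqrt\Delta$.

Each entry of $A_i$ is bounded by $J^{-1/2}\le\sqrt\Delta$. By item 1 of Lemma 2, it has second moment at most $C\Delta/n$. Bernstein's inequality and a union bound over the entries give
$$
\mathbb E\max_{x,z}\Big|\sum_i\epsilon_i(A_i)_{xz}\Big|\le C\sqrt\Delta\log n .
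$$
By (F1), $\mathbb E\sup_{w\in\mathcal T}\sum_i|\langle A_i,w\rangle|\le Cn\sqrt\Delta\log n$. Summing over $k$ and the scales,
$$
\mathbb E\sup_{w\in\mathcal T}\sum_W|\langle A_W,w\rangle|\le Cn\Delta_0^{-1/2}\log n\le Cn^{1.225}\log n .
$$
By Markov's inequality, this supremum is at most $n^{1.25}$ except with probability $Cn^{-0.025}\log n$. The second term of (8) is then at most $n$. Together with Part 1, this proves (P3). ∎

**Lemma 6.** *Property (P4) fails with probability $o(1/n)$.*

**Proof.** In a good ranking, $|W|/8\ge\rho J/10$ for every block. For a fixed set $A$ with $|A|\le n/100$, the variable $|W\cap A|$ is binomial with mean at most $\rho J/100$. It therefore exceeds $\rho J/10$ with probability at most $e^{-cJ}$.

A ranking has at most $n$ blocks, so it contains such a block with probability at most $e^{-cn^{0.55}}$. Let $q=\lceil n^{0.46}\rceil$. By independence, the probability that this happens in $q$ rankings for some $A$ is at most
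$$
2^n\,\ell^{\,q}\,e^{-cqn^{0.55}}\le e^{-n}
$$
for large $n$. Adding the probability that some ranking is not good completes the proof. ∎
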